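# How Often Must SGLD Reshuffle? Generalization Bounds for Non-convex Learning without Fresh Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

Mou, Wang, Zhai and Zheng proved that Stochastic Gradient Langevin Dynamics (SGLD) has generalization error $O(L\sqrt{\beta T}/n)$ on non-convex objectives. Here $L$ bounds gradient differences, $\beta$ is the inverse temperature, and $T$ is the sum of the step sizes. Their proof needs a fresh random example at every step. Implementations instead make passes through a shuffled dataset, and often keep one order for many passes.

We determine how much fresh randomness the fast rate requires. Let $s$ be the largest signal-to-noise ratio that one example accumulates between two shuffles. For every batch size and shuffling schedule, SGLD has uniform stability $O(e^{s}L\sqrt{\beta T}/n)$, and an exponential dependence on $s$ is unavoidable. With small steps, reshuffling every epoch therefore costs only a constant factor, and generalization is guaranteed until $\beta L^2T$ is of order $n^2$. With a single shuffle and batch size $b$, the worst-case generalization error jumps from $0$ to $1$ at $\beta L^2T=8nb\ln(n/b)$. The upper bound rests on a new amplification theorem for shuffling, which allows each position to be revisited adaptively any number of times.

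## 1 Introduction

An algorithm-dependent generalization bound uses the randomness of training to limit what the output can reveal about one example. SGLD has two sources of randomness, the Gaussian noise and the choice of examples. Mou et al. (2018) give two stability analyses of it. The first yields $O(L\sqrt{\beta T/n})$. The second gains a factor $\sqrt n$, using the fact that at each step, whatever has happened so far, a given example is selected with probability $1/n$.

This fact is false for an algorithm that makes passes through its data. If the order is kept between passes, the first pass determines every later choice. We ask whether the factor $\sqrt n$ survives, and for how long.

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal Z$, and let $n=mb$. A *shuffle* divides the sample at random into $m$ numbered batches of size $b$. Step $k$ uses the batch $\mathcal B_k$ with a prescribed number $j_k$:

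$$w_k=w_{k-1}-\frac{\eta_k}{b}\sum_{i\in \mathcal B_k}\nabla f(w_{k-1};z_i)+\sqrt{\frac{2\eta_k}{\beta}}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d).\tag{1}$$

As in the stability theorems of Mou et al., the only assumption on the objective is

$$\|\nabla f(w;z)-\nabla f(w;z')\|\le L\qquad\text{for all }w,z,z'.\tag{2}$$

Any regularizer can thus be absorbed into $f$. Performance is measured by a loss $\ell$ with values in $[0,1]$, which may differ from $f$, and

$$\mathrm{err}(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w;z)-\frac1n\sum_{i=1}^n\ell(w;z_i).$$

Put $T=\sum_{k=1}^N\eta_k$ and $\sigma_k^2=\beta\eta_kL^2/(2b^2)$. The *exposure* $s$ is the largest sum of $\sigma_k^2$ over the steps that use one batch between two consecutive shuffles. For example, $K$ epochs in the same order with constant step size give $s=K\beta\eta L^2/(2b^2)$.

**Theorem 1 (Any Shuffling Schedule, Informal).** *The uniform stability of SGLD, and hence its expected generalization error, is*

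$$O\Big(e^{s}\,\frac{L\sqrt{\beta T}}{n}\Big).$$

*With constant step size and shuffles at regular intervals of whole epochs, the worst-case expected generalization error is $\Omega\big(\min\{1,\ e^{s/16}L\sqrt{\beta T}/n\}\big)$.*

**Theorem 2 (Cutoff for a Fixed Order, Informal).** *Suppose that SGLD cycles through the same batches with constant step size. Fix $\epsilon>0$ and let $n/b\to\infty$. The worst-case expected generalization error tends to*

$$0\ \text{ if }\ \beta L^2T\le(8-\epsilon)\,nb\ln\frac nb,\qquad\qquad 1\ \text{ if }\ \beta L^2T\ge(8+\epsilon)\,nb\ln\frac nb .$$

Shuffling before every step is independent sampling, so Theorem 1 contains the small-step bound of Mou et al. up to a constant. It shows that one shuffle every $b^2/(\beta\eta L^2)$ epochs already gives the same rate, and that longer intervals do not.

The contrast is greatest for $b=1$ and $\beta\eta L^2$ of constant order. With reshuffling, no objective can be overfitted in $o(n)$ epochs. With a fixed order, $O(\log n)$ epochs can suffice. Nevertheless, a fixed order enjoys the full fast rate for any constant number of epochs.

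### 1.1 Related Work

The $1/n$ rate of Mou et al. was refined with data-dependent quantities by Negrea et al. (2019) and Li, Luo and Qiao (2020), again for freshly sampled batches. Bounds that allow a prescribed order were given by Pensia, Jog and Loh (2018), Bu, Zou and Veeravalli (2020), and Wang, Gao and Calmon (2023). For cyclic passes with constant step size under (2), the best of these has order $L\sqrt{\beta T/(nb)}$. At bounded exposure we improve it by the optimal factor $\sqrt{n/b}$.

Time-independent bounds, such as those of Farghly and Rebeschini (2021) and Harel et al. (2025), use dissipativity or a stationary distribution, neither of which is assumed here. For noiseless gradient methods, Nikolakakis, Karbasi and Kalogerias (2023) found the same worst-case generalization rates across data-independent batch schedules. Theorem 2 shows that this equivalence fails for SGLD. Shaw and Whalley (2025) study the effect of reshuffling on the sampling bias of SGLD.

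The closest techniques come from differential privacy. Erlingsson et al. (2019) proved amplification by shuffling by swapping the distinguished record with a random one. Balle et al. (2019) and Feldman, McMillan and Talwar (2021) sharpened the bounds by extracting common components from the responses of different records. We borrow both ideas. The splitting of interactive systems into common and distinct parts is studied in general by Lanzenberger and Maurer (2020).

These amplification theorems concern a single pass. Combined with Gaussian truncation and composition, they give a version of Theorem 1 for reshuffling at every epoch, with extra factors that grow with $n$. We know of no earlier amplification bound for the whole trajectory when one permutation is reused.

Chua et al. (2024) give privacy *lower* bounds for both reused and redrawn permutations. Ertan and van Dijk (2026) find a logarithmic noise threshold for the privacy of one epoch. These results concern worst-case datasets and an observer of the whole trajectory, whereas our lower bounds concern i.i.d. data and the last iterate.

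Upper bounds are available when examples choose their batches independently, so that batch sizes are random (Choquette-Choo et al., 2025; Feldman and Shenfeld, 2025). Lemma 1 below is the second-moment calculation behind that setting. The device of storing a trajectory in the last iterate, which we use in Section 5, follows Annamalai (2024).

### 1.2 Why Does the Order Matter?

The discussion in this subsection is informal. Suppose that an observer looks for an example $z$, and let $\lambda_{e,j}$ be the likelihood ratio for its presence in batch $j$ during epoch $e$. The overall likelihood ratio is

$$\prod_{e=1}^K\frac1m\sum_{j=1}^m\lambda_{e,j}\quad\text{with reshuffling},\qquad\qquad\frac1m\sum_{j=1}^m\prod_{e=1}^K\lambda_{e,j}\quad\text{without it}.$$

For small steps, the variances are about $K\sigma^2/m$ and $(e^{K\sigma^2}-1)/m$. They agree until $K\sigma^2\approx1$ and then separate exponentially.

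This calculation treats $z$ as overwriting another example. In a permutation, the displaced example has to go somewhere, and it carries information about where $z$ is. Suppose that we condition on the arrangement, insert $z$ at a random position, and move the displaced example to one known vacancy. In a first pass, the observer collects a weak guess about $z$ from every position. In a second pass, it asks the example in the former vacancy for the guess obtained at its original position. The answer has constant correlation with the truth, however large $m$ is. So a single swap cannot handle several passes.

We instead hide the displaced example in a smaller shuffle, which gives a recursion. The recursion contracts because any two examples share a way of behaving in which their log-likelihood ratio follows a Brownian bridge back to zero.

## 2 Preliminaries

**Notation.** The gradient $\nabla f$ is jointly measurable, and $w_0$ is independent of the data. The steps $1,\dots,N$ are divided into consecutive intervals $I_1,\dots,I_R$, called *phases*. At the start of each phase, the $n$ indices are written into an $m\times b$ array, uniformly and independently of the past. The rows are the batches. The phases, step sizes and row numbers $j_k$ are deterministic. Set

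$$T^{(r)}=\sum_{k\in I_r}\eta_k,\qquad s^{(r)}=\max_{j}\sum_{k\in I_r:\,j_k=j}\sigma_k^2,\qquad s=\max_r s^{(r)}.$$

For laws $P,Q$ with densities $p,q$, let $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. We use the standard facts that $H$ is a metric, that $H^2$ is jointly convex, and that

$$\mathrm{TV}\le H,\qquad H^2\le\chi^2,\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2}.$$

### 2.1 Stability and generalization

Let $\epsilon_n$ be the supremum, over datasets differing in one example, of the total variation distance between the two laws of $(w_0,\dots,w_N)$. The algorithm is then $\epsilon_n$-uniformly stable for every loss with values in $[0,1]$. Consequently $|\mathbb E\,\mathrm{err}(w_N)|\le\epsilon_n$ (Hardt, Recht and Singer, 2016).

### 2.2 Seats and strategies

Consider one phase with a fixed starting point. Fix the contents of all columns of the array but one, and call the $m$ cells of the remaining column *seats*. Write $s_j$ for the sum of $\sigma_k^2$ over the steps of the phase with $j_k=j$.

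The trajectory is equivalent to the sequence $y_k=\sqrt{\beta/(2\eta_k)}\,(w_k-w_{k-1})$. If seat $j_k$ holds $z$, then given the past,

$$y_k\sim\mathcal N(v_k(z),I_d),\qquad\text{where}\quad\|v_k(z)-v_k(z')\|\le\sigma_k .$$

Here $v_k(z)$ depends only on $z$ and on the earlier $y$'s. Let $\gamma$ be the law under which the $y_k$ are independent standard Gaussians.

**Definition 1.** A *strategy for seat $j$* is a strictly positive $\gamma$-martingale that starts at $1$ and changes only at steps with $j_k=j$.

We use the same symbol for a strategy and its final value. An example $z$ defines the strategy

$$\Lambda_j^z=\exp\sum_{k:\,j_k=j}\Big(\langle v_k(z),y_k\rangle-\tfrac12\|v_k(z)\|^2\Big).$$

Mixtures of strategies for one seat are strategies. So are affine combinations that remain positive.

Strategies $X_1,\dots,X_m$ for the different seats never change at the same step, so $P=\prod_jX_j$ is a martingale. It is therefore a probability density with respect to $\gamma$, and we identify it with its law. When $X_j=\Lambda_j^{x_j}$ for every $j$, this is the law of SGLD with $x_j$ in seat $j$.

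If $X_j=\Lambda_j^x$, then under $P$ the steps of seat $j$ have conditional law $\mathcal N(v_k(x),I_d)$, whatever the other strategies are. Taking conditional expectations one step at a time gives

$$\mathbb E_P\big(\Lambda_j^z/\Lambda_j^x-1\big)^2\le e^{s_j}-1.\tag{3}$$

**Lemma 1 (Overwriting a random seat).** *Let $P=\prod_jX_j$ be a product of strategies, and let $V$ be a nonempty set of seats. For $j\in V$, let $P^j$ be obtained by replacing $X_j$ with another strategy $Y_j$. Then $\mathbb E_P[(Y_j/X_j)(Y_l/X_l)]=1$ for distinct $j,l\in V$, and*

$$\chi^2\Big(\frac1{|V|}\sum_{j\in V}P^j\,\Big\|\,P\Big)=\frac1{|V|^2}\sum_{j\in V}\mathbb E_P\big(Y_j/X_j-1\big)^2 .$$

*Proof.* Replacing one or two factors of $P$ leaves a product of strategies, which integrates to one. Hence the variables $Y_j/X_j-1$ are centered and orthogonal under $P$. ∎

## 3 Ideal Case: Generalization Bounds with Independent Seats

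We begin with the expected error of a single phase, $R=1$. Averaging over the sample makes the occupants of the seats independent, so no example is displaced. The results of this section also hold for a deterministic order, since shuffling an i.i.d. sample does not change its law.

The training loss is an average over the $b$ columns. It suffices to compare the test loss with the training loss on one column, conditionally on the other columns.

**Proposition 1.** *If $R=1$, then*

$$|\mathbb E\,\mathrm{err}(w_N)|\le\frac1{2m}\Big(\sum_{j=1}^m(e^{s_j}-1)\Big)^{1/2}\le e^{s/2}\,\frac{L\sqrt{\beta T}}{2\sqrt2\,n}.$$

*Proof.* Draw $z,x_1,\dots,x_m$ independently from $\mathcal D$. Let $P=\prod_j\Lambda_j^{x_j}$, and let $P^j$ have $z$ in place of $x_j$. The expected test loss is $\mathbb E\int\ell(w_N;z)\,dP$. The expected training loss on the column is $\mathbb E\,\frac1m\sum_j\int\ell(w_N;z)\,dP^j$. Lemma 1 and (3) give the first inequality. The second uses $e^{s_j}-1\le e^ss_j$ and $\sum_js_j=\beta L^2T/(2b^2)$. ∎

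For equal exposures, this bound is informative until $s\approx\ln m$. To reach the true threshold, we average over the occupants first and then truncate the likelihood ratios.

**Proposition 2.** *If $R=1$ and $\Delta=\ln m-s/4>0$, then*

$$|\mathbb E\,\mathrm{err}(w_N)|^2\le2e^{-\Delta^2/(9s)}+3e^{-\Delta/3}.$$

*Proof.* Let $\bar\Lambda_j=\mathbb E_{x\sim\mathcal D}\Lambda_j^x$, $\bar P=\prod_j\bar\Lambda_j$ and $\lambda_j=\Lambda_j^z/\bar\Lambda_j$. Expectations below are over independent $z\sim\mathcal D$ and $y\sim\bar P$. The joint law of a uniformly chosen occupant and the trajectory has density $\frac1m\sum_j\lambda_j$ with respect to $\mathcal D\times\bar P$. The absolute difference between the expected test and training losses is therefore at most $\mathbb E(1-\frac1m\sum_j\lambda_j)_+$.

Set $\lambda^*=me^{-\Delta/3}$, $\lambda_j'=\lambda_j\mathbf 1\{\lambda_j\le\lambda^*\}$ and $q=\max_j(1-\mathbb E\lambda_j')$. Lemma 1 gives $\mathbb E\lambda_j'\lambda_l'\le1$ for $j\ne l$, and $\mathbb E(\lambda_j')^2\le\lambda^*$. Thus

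$$\Big[\mathbb E\Big(1-\frac1m\sum_j\lambda_j\Big)_+\Big]^2\le\mathbb E\Big(1-\frac1m\sum_j\lambda_j'\Big)^2\le1-2(1-q)+1+\frac{\lambda^*}m=2q+e^{-\Delta/3}.$$

It remains to bound $q$. We have $1-\mathbb E\lambda_j'=\mathbb P_j(\lambda_j>\lambda^*)$, where $\mathbb P_j$ is the joint law with $z$ in seat $j$. Under $\mathbb P_j$, the marginal law of $y$ is $\bar P$.

Let $v_k^0$ be the center of the smallest ball containing the support of $v_k(x)$, $x\sim\mathcal D$. It is a measurable function of the past, being the unique minimizer of $v\mapsto\operatorname{ess\,sup}_x\|v_k(x)-v\|^2$. Jung's theorem says that a Euclidean set of diameter $\sigma$ lies in a ball of radius $\sigma/\sqrt2$. Hence $\|v_k(z)-v_k^0\|^2\le\sigma_k^2/2$ almost surely.

Let $\Lambda_j^0$ be the strategy with means $v_k^0$. Since $\mathbb E_{\bar P}[\Lambda_j^0/\bar\Lambda_j]=1$, Markov's inequality gives

$$\mathbb P_j\big(\ln(\Lambda_j^0/\bar\Lambda_j)>\Delta/3\big)\le e^{-\Delta/3}.$$

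Under $\mathbb P_j$, the variable $\ln(\Lambda_j^z/\Lambda_j^0)$ is a drift of at most $s/4$ plus a martingale. The martingale has conditionally Gaussian increments whose variances sum to at most $s/2$. Therefore

$$\mathbb P_j\big(\ln(\Lambda_j^z/\Lambda_j^0)>s/4+\Delta/3\big)\le e^{-\Delta^2/(9s)}.$$

Since $\ln\lambda^*=s/4+2\Delta/3$, we obtain $q\le e^{-\Delta^2/(9s)}+e^{-\Delta/3}$. ∎

## 4 Stability of Shuffled SGLD

The argument of Section 3 cannot be repeated across phases, because the examples are no longer independent given the earlier trajectory. We need a bound for each fixed pair of neighboring datasets. Sections 4.1 and 4.2 concern one phase, and there $s$ denotes $\max_js_j$.

### 4.1 A Common Strategy for Two Examples

Define

$$c=\tfrac12(1+s)^{-1/2}e^{-(1+s)/8},\qquad\rho_j=21\,e^{s}s_j .$$

**Lemma 2.** *For every seat $j$ and examples $z,z'$, there are strategies $M_j,A_j,B_j$ such that*

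$$\Lambda_j^z=cM_j+(1-c)A_j,\qquad\Lambda_j^{z'}=cM_j+(1-c)B_j .$$

*If $x$ is any example and $P$ is any product of strategies with $\Lambda_j^x$ in seat $j$, then*

$$\mathbb E_P(A_j/\Lambda_j^x-1)^2\le\rho_j,\qquad\mathbb E_P(B_j/\Lambda_j^x-1)^2\le\rho_j .$$

*Proof.* We drop the subscript $j$. Let $d_k=v_k(z)-v_k(z')$. Summing over the steps of seat $j$ up to the current time, define the processes

$$t=\sum_k\|d_k\|^2\le s_j,\qquad W=\sum_k\langle d_k,\,y_k-v_k(z)\rangle,\qquad X=\ln\frac{\Lambda^z}{\Lambda^{z'}}=W+\frac t2 .$$

Put $u=1+s$ and $g(\tau,a)=\tau^{-1/2}e^{-a^2/(2\tau)}$, so that $g(u,u/2)=2c$. Define

$$M=\frac{\Lambda^z}{2c}\;g\Big(u-t,\ W+\frac u2\Big).$$

When $y_k\sim\mathcal N(v_k(z),I_d)$, the increment of $W$ is $\mathcal N(0,\|d_k\|^2)$. The Gaussian convolution identity shows that this step preserves the conditional mean of $g(u-t,W+u/2)$. Hence $M$ is a strategy.

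Write $\tau=u-t$, so that $\tau\ge1$ and $W+u/2=X+\tau/2$. The identity $e^Xg(\tau,X+\tau/2)=g(\tau,-X+\tau/2)$ gives

$$2cM=\Lambda^z\,g(\tau,X+\tau/2)=\Lambda^{z'}g(\tau,-X+\tau/2).$$

Thus $M$ is symmetric in $z$ and $z'$. Since $g\le1$ for $\tau\ge1$, we also have $cM\le\frac12\min(\Lambda^z,\Lambda^{z'})$ at all times. It follows that

$$A=\frac{\Lambda^z-cM}{1-c}\qquad\text{and}\qquad B=\frac{\Lambda^{z'}-cM}{1-c}$$

are strategies. By symmetry, it suffices to estimate $A$.

Since $c\le\frac12$, we have $0<A/\Lambda^z\le2$. For $\tau\ge1$ we have $|\partial_ag|\le1$ and $|\partial_\tau g|\le\frac12$. Hence

$$\Big|\frac A{\Lambda^z}-1\Big|=\frac{|g(u,u/2)-g(u-t,W+u/2)|}{2(1-c)}\le\min\Big\{1,\ |W|+\frac t2\Big\}.$$

Under $P$, the process $W$ is a martingale of second moment at most $s_j$ plus a drift of absolute value at most $s_j$. Therefore

$$\|A/\Lambda^z-1\|_{L^2(P)}\le\min\{1,\ \sqrt{s_j}+\tfrac32s_j\}\le\tfrac52\sqrt{s_j}.$$

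Finally,

$$\frac A{\Lambda^x}-1=\frac A{\Lambda^z}\Big(\frac{\Lambda^z}{\Lambda^x}-1\Big)+\Big(\frac A{\Lambda^z}-1\Big).$$

By (3), its $L^2(P)$ norm is at most $2\sqrt{e^{s_j}-1}+\frac52\sqrt{s_j}\le\frac92\sqrt{e^ss_j}$. ∎

### 4.2 Hiding the Displaced Example

For a nonempty set $U$ of seats, let $\bar\rho_U$ be the average of $\rho_j$ over $U$. The next lemma allows arbitrary strategies outside $U$, which is what makes the induction possible.

**Lemma 3.** *Fix a nonempty set $U$ of seats, a strategy for each seat outside $U$, and a list of $|U|-1$ examples. Let $P^z$ be the law obtained by assigning $z$ and the listed examples to $U$ by a uniformly random bijection. Then, for all $z,z'$,*

$$H^2(P^z,P^{z'})\le\frac{\kappa\,\bar\rho_U}{|U|},\qquad\text{where }\kappa=\frac{256}{c^3}.$$

*Proof.* We use induction on $|U|$. Conditioning on the bijection and applying (3) gives $H^2(P^z,P^{z'})\le\bar\rho_U$. This settles the case $|U|\le\kappa$.

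Suppose that $|U|>\kappa$, and put $q=\lfloor c|U|/2\rfloor-1$. Since $c|U|\ge8$, we have $q\ge c|U|/4$.

**Step 1: generating the bijection.** Choose a uniformly random subset $V\subset U$ of size $q+1$, and let $U'=U\setminus V$. Fill $V$ with entries $(x_j)_{j\in V}$ drawn from the list without replacement. Denote these choices by $\omega$. There remain $|U'|-1$ unused entries.

Next choose a uniform seat $j\in V$ and put $z$ there. Assign the displaced entry $x_j$ and the unused entries uniformly to $U'$. The seat of $z$ is uniform on $U$, and the procedure is symmetric in the entries of the list. It therefore produces a uniform bijection.

Fix $\omega$. Let $\Pi^x$ be the product of the strategies on all seats outside $V$, averaged over the assignments of $x$ and the unused entries to $U'$. For a family of strategies $Y=(Y_j)_{j\in V}$, define

$$P_Y=\frac1{q+1}\sum_{j\in V}Y_j\;\Pi^{x_j}\prod_{i\in V\setminus\{j\}}\Lambda_i^{x_i}.$$

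By Lemma 2, the two conditional laws given $\omega$ are

$$P_\omega^z=cP_M+(1-c)P_A,\qquad P_\omega^{z'}=cP_M+(1-c)P_B .$$

Convexity gives

$$H(P^z_\omega,P^{z'}_\omega)\le\sqrt{1-c}\;H(P_A,P_B).\tag{4}$$

**Step 2: two intermediate laws.** We seat both $A$ and $B$. This displaces two entries, and we keep only one of them. For distinct $j,l\in V$, let

$$F_{jl}=A_jB_l\prod_{i\in V\setminus\{j,l\}}\Lambda_i^{x_i},$$

and set

$$Q_A=\frac1{q(q+1)}\sum_{j\ne l}F_{jl}\,\Pi^{x_j},\qquad Q_B=\frac1{q(q+1)}\sum_{j\ne l}F_{jl}\,\Pi^{x_l}.$$

Condition on $j$ and on the assignment to $U'$. Then $Q_A$ is obtained from $P_A$ by overwriting a uniform seat $l\in V\setminus\{j\}$ with $B_l$. Lemmas 1 and 2 and convexity give

$$H^2(P_A,Q_A)\le\frac1{q+1}\sum_{j\in V}\frac1{q^2}\sum_{l\in V\setminus\{j\}}\rho_l=\frac{\bar\rho_V}q .$$

Conditioning on $l$ instead gives $H^2(P_B,Q_B)\le\bar\rho_V/q$.

For fixed $j$ and $l$, the laws $F_{jl}\Pi^{x_j}$ and $F_{jl}\Pi^{x_l}$ have the same strategies outside $U'$. On $U'$ they are uniform shuffles of lists that differ in one entry. The induction hypothesis and convexity give $H^2(Q_A,Q_B)\le\kappa\bar\rho_{U'}/|U'|$. By the triangle inequality,

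$$H(P_A,P_B)\le2\sqrt{\frac{\bar\rho_V}q}+\sqrt{\frac{\kappa\,\bar\rho_{U'}}{|U'|}}.\tag{5}$$

**Step 3: closing the recursion.** Both $\bar\rho_V$ and $\bar\rho_{U'}$ have mean $\bar\rho_U$ over $\omega$, and $|U'|\ge(1-c/2)|U|$. We combine (4) and (5), using convexity and Minkowski's inequality in $L^2(\omega)$:

$$H(P^z,P^{z'})\le\sqrt{\frac{\bar\rho_U}{|U|}}\left(\frac4{\sqrt c}+\sqrt\kappa\,\sqrt{\frac{1-c}{1-c/2}}\right).$$

The last square root is at most $1-c/4$, and $4/\sqrt c=(c/4)\sqrt\kappa$. The expression in parentheses is therefore at most $\sqrt\kappa$. ∎

### 4.3 Combining the Phases

Lemma 3 holds for every starting point, so the contributions of the phases can be added.

**Theorem 3.** *Under (2), for every batch size, sequence of step sizes and shuffling schedule,*

$$|\mathbb E\,\mathrm{err}(w_N)|\le\epsilon_n\le\frac{224\,L}{n}\Big(\beta\sum_{r=1}^Re^{2s^{(r)}}T^{(r)}\Big)^{1/2}\le224\,e^s\,\frac{L\sqrt{\beta T}}n .$$

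*Proof.* Let the two datasets differ at index $i_*$. Fix a phase $r$ and its starting point. Condition on which column contains $i_*$, and on the contents of all other columns. The remaining $m$ indices are uniformly arranged in the seats, so Lemma 3 applies with $U=\{1,\dots,m\}$.

The function $e^{3/8}(1+x)^{3/2}e^{-5x/8}$ attains its maximum on $[0,\infty)$ at $x=7/5$, where it is less than $2.3$. With $c$ computed for this phase, it follows that

$$256\cdot21\,c^{-3}e^{s^{(r)}}\le10^5e^{2s^{(r)}}.$$

We remove the conditioning by convexity. From any common starting point, the two laws of the phase then satisfy

$$H^2\le h_r:=10^5e^{2s^{(r)}}\frac1{m^2}\sum_{k\in I_r}\sigma_k^2=10^5e^{2s^{(r)}}\frac{\beta L^2T^{(r)}}{2n^2}.$$

The affinity $\int\sqrt{pq}$ equals $1-H^2/2$. Integrate out the phases from last to first. This shows that the affinity of the full trajectories is at least $\prod_r(1-h_r/2)_+\ge1-\sum_rh_r/2$. Hence $\epsilon_n^2\le\sum_rh_r$. ∎

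## 5 Lower Bounds for Shuffled SGLD

In this section the step size is constant and the batches are visited cyclically. Each of the $R$ phases consists of $K$ epochs, and $w_0\sim\mathcal N(0,\sigma_0^2I_d)$. Thus

$$\sigma^2=\frac{\beta\eta L^2}{2b^2},\qquad s=K\sigma^2,\qquad N=RKm,\qquad\frac{Rs}m=\frac{\beta L^2T}{2n^2}.\tag{6}$$

For fixed parameters of the algorithm, let $\mathcal G$ be the supremum of $\mathbb E\,\mathrm{err}(w_N)$. The supremum is over all dimensions, data distributions, smooth objectives satisfying (2), and losses with values in $[0,1]$.

### 5.1 Constructing the Objective

Let $\mathsf P_0$ be the law of an $R\times m$ array of independent standard Gaussians. Let $\mathsf P_1$ be its law after $\mu=\sqrt{s/2}$ is added to one entry of each row, chosen uniformly and independently.

**Lemma 4.** $\mathcal G\ge\mathrm{TV}(\mathsf P_0,\mathsf P_1)$.

*Proof.* Multiplying $w$ by $\sqrt{\beta/(2\eta)}$ and $f$ by $\beta/2$, we may assume that $\eta=1$, $\beta=2$ and $L=b\sigma$. Let $\mathcal D$ be uniform on $\{1,\dots,p\}$. The parameter is $w=(t,x_1,\dots,x_N)$, with a clock $t\in\mathbb R$ and registers $x_k\in\mathbb R^p$.

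Fix a smooth $h:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Fix a smooth $\psi_1$ that is the identity on $[-1,1]$ and satisfies $|\psi_1|\le2$ and $|\psi_1'|\le1$. For $a\ge1$ and $\theta\in(0,1)$, put $\psi(x)=a\psi_1(x/a)$ and $\nu=a^2\sqrt p$. With $\psi$ acting coordinatewise and $x_0=0$, define

$$f(w;z)=-\nu t+\sum_{k=1}^Nh\Big(\frac t\nu-k+1\Big)\Big[\frac12\|\psi(x_k)\|^2-\frac{a-1}2\|\psi(x_{k-1})\|^2-\frac{\theta L}{\sqrt2}\,\psi(x_{k,z})\Big].\tag{7}$$

At most one summand is active at any point. The gradients for two examples differ by at most $\theta L$ in the registers, and by $O(La/\nu)$ in the clock. So (2) holds for large $a$.

Let $\mathcal E$ be the event on which both of the following hold:

- Every coordinate of $w_0$, of each $\xi_k$, and of each $w_0+\xi_1+\dots+\xi_k$ has absolute value at most $a/4$.
- No value occurs more than $a/(4\sigma)$ times in the sample.

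For fixed $p$, the probability of $\mathcal E$ tends to one as $a\to\infty$.

On $\mathcal E$, induction on $k$ gives the following description of the run. Before step $k$, the clock is within $\nu/4$ of $(k-1)\nu$. Only the $k$-th summand acts, its factor $h$ equals $1$ and has zero derivative, and every argument of $\psi$ in it lies in $[-a,a]$. Step $k$ therefore advances the clock by $\nu$ plus noise, and overwrites register $k$ with

$$Y_k=\frac{\theta\sigma}{\sqrt2}\sum_{i\in\mathcal B_k}e_{z_i}+\xi_k^{(k)}.$$

Here $e_z$ is a coordinate vector, and $\xi_k^{(k)}$ is the part of $\xi_k$ in register $k$. Step $k+1$ multiplies this register by $a$ and adds noise. Later steps only add noise to it.

From the last iterate, read off $\hat Y_k=x_k/a$ for $k<N$, and $\hat Y_N=x_N$. On $\mathcal E$, the vector $\hat Y_k$ coincides with $Y_k$ plus independent Gaussian noise of variance $(N-k)/a^2$ per coordinate. For each $z$, form the array

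$$G(w_N;z)_{r,j}=\frac1{\sqrt K}\sum_{k\in I_r:\,j_k=j}\hat Y_{k,z}.$$

Let $a\to\infty$, then $p\to\infty$, and then $\theta\to1$. With probability tending to one, the training examples and a fresh test example are all distinct. For the test example, the law of the array tends to $\mathsf P_0$ in total variation. A training example occupies an independent uniform batch in each phase, so the law of its array tends to $\mathsf P_1$.

Choose a set $E$ with $\mathsf P_1(E)-\mathsf P_0(E)=\mathrm{TV}(\mathsf P_0,\mathsf P_1)$. The loss $\ell(w;z)=\mathbf 1\{G(w;z)\notin E\}$ proves the claim. ∎

### 5.2 Estimating the Total Variation Distance

What remains is a Gaussian testing problem. The next lemma is proved in the Appendix. Its second part is the classical threshold for detecting one shifted coordinate.

**Lemma 5.**

*(a) $\mathrm{TV}(\mathsf P_0,\mathsf P_1)\ge\frac18\min\big\{1,\sqrt{R(e^{s/4}-1)/m}\big\}$.*

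*(b) If $R=1$ and $s>4\ln m$, then $\mathrm{TV}(\mathsf P_0,\mathsf P_1)\ge1-\exp\big(-\frac18(\sqrt{s/2}-\sqrt{2\ln m})^2\big)$.*

**Theorem 4.** *For all values of the parameters,*

$$\frac1{24}\min\Big\{1,\ e^{s/16}\frac{L\sqrt{\beta T}}n\Big\}\le\mathcal G\le\min\Big\{1,\ 224\,e^{s}\frac{L\sqrt{\beta T}}n\Big\}.$$

*If $R=1$ and $m\to\infty$, then*

$$\mathcal G\to0\ \text{ when }\ \frac{s-4\ln m}{\sqrt{\ln m}}\to-\infty,\qquad\qquad\mathcal G\to1\ \text{ when }\ \frac{s-4\ln m}{\sqrt{\ln m}}\to+\infty .$$

*Proof.* The upper bound is Theorem 3. The lower bound follows from Lemmas 4 and 5(a), the inequality $e^{s/4}-1\ge\frac s4e^{s/8}$, and (6). The first limit follows from Proposition 2. The second follows from Lemmas 4 and 5(b). ∎

For $R=1$ we have $s=\beta L^2T/(2nb)$, so $s=4\ln m$ is the threshold in Theorem 2.

Assumption (2) places no bound on the data-independent part of the gradient, and the construction (7) uses this freedom. For large batches, the separation also holds for objectives that are globally Lipschitz. The proof is in the Appendix.

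**Proposition 3.** *Let $n=m^8$, $b=m^7$, $\beta\eta L^2=2b^2$ and $\sigma_0^2\le2\eta/\beta$. For large $m$, there are a smooth $L$-Lipschitz objective satisfying (2), a data distribution and a loss with the following property. After $\lceil5\ln m\rceil$ epochs, the expected generalization error is $1-o(1)$ with a single shuffle, and is $O(\sqrt{\ln m/m})$ with a shuffle before every epoch.*

## 6 Conclusion

The $1/n$ rate for non-convex SGLD needs much less fresh randomness than independent sampling provides. It is enough to shuffle again before any example has accumulated more than constant exposure. Beyond that point, the worst-case error grows exponentially with the exposure. If the order is never changed, generalization can fail completely at $\beta L^2T\approx8nb\ln(n/b)$, whereas the horizon with reshuffling has order $n^2$.

The constants $1/16$ and $1$ in the exponents of Theorem 4 do not match, and we have not optimized the constant $224$. Our lower bounds use objectives built to record the position of each gradient within an epoch. It remains open which natural conditions on a model rule this out and make a fixed order safe for longer.

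## A Appendix

### A.1 Omitted Proofs in Section 5

**Proof of Lemma 5.** (a) Let $Z$ be a standard Gaussian. Put $q=\mathbb P(Z>\mu)$ and $\delta=1-2q=\mathbb P(|Z|\le\mu)$. We have $q\le\frac12e^{-s/4}$. Comparing the planar Gaussian measure of a square with that of its inscribed disk gives $\delta^2\ge1-e^{-s/4}$. Hence

$$\delta^2/q\ge2(e^{s/4}-1).\tag{8}$$

For an array $G$, let $Y=\sum_{r,j}\mathrm{sign}(G_{r,j}-\mu)$. Put

$$t=\min\{(R\delta)^{-1},\ (8Rmq)^{-1/2}\},\qquad\alpha=\arctan t,$$

and let $\phi_0,\phi_1$ be the expectations of $e^{\mathrm i\alpha Y}$ under $\mathsf P_0,\mathsf P_1$. An unshifted entry contributes the factor $\cos\alpha-\mathrm i\delta\sin\alpha$, and a shifted entry contributes $\cos\alpha$. Therefore

$$\phi_1=\phi_0\,(1-\mathrm i\delta t)^{-R},\qquad|\phi_0|^2=\big(1-(1-\delta^2)\sin^2\alpha\big)^{Rm}\ge1-4Rmqt^2\ge\tfrac12 .$$

Let $x=R\delta t$, which is at most $1$. The argument of $\phi_1/\phi_0$ is $R\arctan(\delta t)$, and this lies in $[\pi x/4,\,x]$. It follows that

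$$\mathrm{TV}(\mathsf P_0,\mathsf P_1)\ge\tfrac12|\phi_1-\phi_0|\ge\tfrac12|\phi_0|\sin(\pi x/4)\ge x/4 .$$

By (8), $x=\min\{1,\sqrt{R\delta^2/(8mq)}\}\ge\frac12\min\{1,\sqrt{R(e^{s/4}-1)/m}\}$.

(b) Put $\zeta=\mu-\sqrt{2\ln m}>0$. Consider the event that the largest entry exceeds $\sqrt{2\ln m}+\zeta/2$. By a union bound, its probability under $\mathsf P_0$ is at most $\frac12e^{-\zeta^2/8}$. Under $\mathsf P_1$, the shifted entry alone gives it probability at least $1-\frac12e^{-\zeta^2/8}$. ∎

**Proof of Proposition 3.** After the rescaling in Lemma 4, we have $\sigma=1$, $L=m^7$, initial variance at most $1$, and $N=m\lceil5\ln m\rceil$. Use (7) with $a=m$, $p=m^9$ and $\theta=0.95$.

The data-independent terms have gradient of norm $O(a^2\sqrt p+\nu+a^3p/\nu)=O(m^{13/2})=o(L)$. The data-dependent term has gradient of norm at most $\theta L/\sqrt2+o(L)$. Thus $f$ is $L$-Lipschitz for large $m$, and it satisfies (2) as before.

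Some value occurs ten or more times in the sample with probability at most $n^{10}/p^9=1/m$. The event $\mathcal E$ also restricts polynomially many Gaussians, each of variance at most $N+1$, to the interval $[-m/4,m/4]$. Hence $\mathbb P(\mathcal E)\to1$. A fresh example belongs to the sample with probability at most $n/p=1/m$.

Consider a single shuffle. Outside these exceptional events, the entries of $G(w_N;z)$ coincide with Gaussians of variance at most $1+N/a^2=1+o(1)$. For a fresh example, all their means are zero. For a training example, one mean is at least $\theta\sqrt{(5/2)\ln m}\ge\sqrt{2.25\ln m}$. The loss

$$\ell(w;z)=\mathbf 1\Big\{\max_jG(w;z)_{1,j}\le\sqrt{2.1\ln m}\Big\}$$

therefore has expected test value $1-o(1)$ and expected training value $o(1)$.

With a shuffle before every epoch, $s=1$ and $\beta L^2T/(2n^2)=\lceil5\ln m\rceil/m$. Theorem 3 gives the second claim. ∎
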